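# Harvest, Listen and Wait: Constant-Factor Damage Laws for Energy-Harvesting Jamming of Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-harvesting jammer attacks $N$ remote estimators from one battery and overhears their links, possibly through noise. This paper asks how much extra estimation error its energy buys. The links are independent and belong to finitely many types. Each has a finite Markov channel with positive transition probabilities, is affected by one unit of jamming, and remains stable under permanent full-power jamming. We prove that the optimal damage equals, up to constant factors, the value of a concave consumption problem whose state contains only the battery and the harvest. The constants depend on the link types alone. They hold for every $N$, every battery size, every horizon and every harvest process independent of the links. For identical links and i.i.d. harvests with usable mean $\eta\le N$, the damage has order $\eta$, $\eta\log^{d+1}(eN/\eta)$ or $\eta^{1-1/\kappa}N^{1/\kappa}\log^{d}(eN/\eta)$. Here $d$ depends on the Jordan form of the plant, and $\kappa>1$ is the tail index of the jammer's posterior mean of the unattacked error covariance. An explicit criterion selects the case.

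**Key words:** Jamming, energy harvesting, eavesdropping, scaling law, state estimation.

## 1 Introduction

Wireless links allow a cyber-physical system to place its sensors far from its estimators. They also allow a jammer to degrade the estimates without breaking any cipher. Since jamming costs energy, much of the literature asks how a budget should be spent.

For one process, optimal schedules are known for reliable [2] and lossy [3] links. For many processes, Ren et al. [4] derived threshold structures and an asymptotically optimal policy. Attackers with incomplete information appear in [5,6], and Cetinkaya et al. [7] gave conditions for bounded moments under jamming of time-varying power. Zhong, Li, Quevedo and Shi [1] introduced a jammer that harvests its energy and shares one battery among $N$ links. They formulated a Markov decision process (MDP) and gave algorithms for it, leaving stable plants and partial observations to future work.

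The state space in [1] grows exponentially in $N$, and partial observations turn it into a space of beliefs. The optimal value is therefore accessible only numerically, for small networks. To our knowledge, it has not been asked how this value depends on the harvest, the battery, the number of targets and the quality of eavesdropping. Under Assumptions 1 and 2 below, we answer this up to constant factors. The contributions are:

(1) *Separation:* The optimal damage is comparable to the value of a consumption problem with no ages, channels or beliefs in its state (**Theorem 7**). The harvest may be nonstationary and non-Markov. A policy that uses only unit power attains the bound.

(2) *Damage Laws:* The utility in that problem is linear, linear with a logarithmic factor, or a fractional power (**Theorem 5**). This gives the order of the optimal damage in closed form for regular harvests (**Corollary 8**). Stable, marginally stable and unstable plants are all covered.

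(3) *Value of Eavesdropping:* We compute the exponent for perfectly overheard acknowledgments (**Corollary 10**). For an observed channel, we find the exact acknowledgment error rate at which the power law disappears (**Corollary 13**).

Several ingredients come from earlier work. Mo and Sinopoli [8] found power-law tails for the error covariance under packet loss. In [9], the damage of a budgeted false-data attack is expressed as the upper-tail mass of a signal that the attack does not affect. Our tail estimates adapt ideas from the theory of random perpetuities [10–12]. Relaxing to marginal probabilities and rounding online is the method of contention resolution [13], and cutting a fractional solution into unit pieces goes back to [14]. Corollary 8 uses the fixed-fraction policy of [15,16]. The difficulty specific to the present problem is that valuable opportunities arrive in clusters, and that jamming changes both later rewards and later observations.

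*Notations:* $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the spectral norm and $\mathbf 1\{\cdot\}$ an indicator. The positive constants $c$ and $C$ may change from line to line and depend only on the set of link types. We write $x\asymp y$ if $cy\le x\le Cy$. The link index $i$ is dropped when one link is discussed.

## 2 Problem Setup

We use the model of [1], with a more general harvest and more general observations.

### 2.1 Remote State Estimation

Process $i\in\{1,\dots,N\}$ obeys
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The noises are independent, white and Gaussian, with covariances $W_i\succeq0$ and $V_i\succ0$. The pair $(A_i,C_i)$ is detectable and $(A_i,\sqrt{W_i})$ is stabilizable. Each sensor transmits its steady-state Kalman estimate, whose error covariance is $\bar P$.

Let $\gamma_k=1$ if packet $k$ arrives and $\gamma_k=0$ otherwise. The age is $\tau_k=\min\{n\ge0:\gamma_{k-n}=1\}$. The remote error covariance is $P_k=h^{\tau_k}(\bar P)$, where $h(P)=APA^T+W$. With $\Delta=h(\bar P)-\bar P\succeq0$,
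$$\operatorname{Tr}P_k=\operatorname{Tr}\bar P+\sum_{n<\tau_k}a_n,\qquad a_n=\operatorname{Tr}\big(A^n\Delta (A^T)^n\big). \tag{1}$$
Losing a packet at age $\ell$ thus costs $g(\ell)=\sum_{n=0}^{\ell}a_n$ in that slot.

Put $\alpha=\rho(A)^2$ and $d=2(n_J-1)$, where $n_J$ is the size of the largest Jordan block among the eigenvalues of modulus $\rho(A)$.

### 2.2 Self-Sustainable Attack

The jammer spends $p^{(i)}_k\in\{0,\dots,p_{\max}\}$ on link $i$, subject to $\sum_ip_k^{(i)}\le b_k$. Its battery follows
$$b_{k+1}=\min\Big\{b_k-\sum_ip^{(i)}_k+\lfloor E_k\rfloor,\ b_{\max}\Big\},\qquad b_0=b_{\max}.$$
Here $p_{\max}$ and $b_{\max}$ are positive integers. The harvest $(E_k)$ is any nonnegative process independent of the links. Unrolling the recursion shows that a spending sequence is feasible exactly when
$$\sum_{l=j}^{k}\sum_ip^{(i)}_l\le b_{\max}+\sum_{l=j}^{k-1}\lfloor E_l\rfloor\qquad\text{for all }0\le j\le k. \tag{2}$$

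### 2.3 Wireless Communication and Eavesdropping

The links are independent. Each has a stationary finite Markov channel $Z_k$ with transition matrix $\mathbf t$ and stationary law $\pi$. A packet is lost with probability $q(Z_k,p_k)$, where $q$ is nondecreasing in $p$. In [1], $Z_k$ is the pair of gains $(H_k,G_k)$ and $q=1-f\big(H/(Gp+\sigma^2)\big)$.

Before slot $k$ the jammer sees $E_k$ and a fixed, possibly constant, function $S_k$ of $Z_k$. After the slot it receives a symbol $O_k$ from a finite alphabet, drawn from a law that depends on $(Z_k,\gamma_k)$. The symbol includes $S_k$. The MDP of [1] corresponds to $S_k=Z_k$ and $O_k=(Z_k,\gamma_k)$.

The *type* of a link consists of its plant, channel, loss function and observation law. All links have types in a fixed finite set.

**Assumption 1.** For every type, all entries of $\mathbf t$ are positive, $q(z,1)>q(z,0)$ for some $z$, and $\Delta\ne0$.

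**Assumption 2.** For every type, $\max\{\alpha,1\}\,\bar\rho<1$, where $\bar\rho=\rho\big(\operatorname{diag}(q(\cdot,p_{\max}))\,\mathbf t\big)$.

**Remark 3.** The stability assumption of [1] implies Assumption 2, because it bounds the row sums of $\mathbf t\operatorname{diag}(q(\cdot,p_{\max}))$ strictly below $\|A\|^{-2}\le1$. Some such condition is needed: if $\alpha\bar\rho\ge1$, permanent jamming makes the average error infinite.

### 2.4 Problem of Interest

We use a stationary start. The links have been running and overheard since $k=-\infty$, and jamming begins at $k=0$. Policies may be randomized and may use all past observations.

A superscript $\circ$ marks the unattacked system. The *damage* of a policy $p$ and its optimal long-run value are
$$D_T(p)=\sum_{k<T}\sum_{i=1}^N\mathbb E\big[\operatorname{Tr}P^{(i)}_k-\operatorname{Tr}P^{(i)\circ}_k\big],\qquad D^*=\sup_p\liminf_{T\to\infty}\frac{D_T(p)}T .$$
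Thus $D^*$ is the optimal average error minus the average error without attack. The problem is to determine its order, uniformly in $N$, $b_{\max}$ and the harvest.

## 3 Damage Function and Separation Results

Assumptions 1 and 2 are in force from now on, except where Proposition 12 relaxes the first.

### 3.1 Damage Function of a Link

We read observations backward in time. For a word $o=(o_1,\dots,o_n)$, define
$$\mu(o)=\mathbb P(O^\circ_{-j}=o_j,\ 1\le j\le n),\qquad \Pi(o)=\mathbb P(\tau^\circ_{-1}\ge n\mid O^\circ_{-j}=o_j,\ 1\le j\le n).$$
Words use only symbols of positive probability, and $\mu=\Pi=1$ for the empty word. Write $\Pi_{k,n}=\Pi(O^\circ_{k-1},\dots,O^\circ_{k-n})$ and
$$X_k=\sum_{n\ge0}a_n\Pi_{k,n}.$$
Up to constant factors, $X_k$ is the posterior mean of $g(\tau^\circ_{k-1})$, the gain from destroying packet $k$.

The *damage function* is the most of this quantity that can be collected in a fraction $r$ of the slots:
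$$u(r)=\sup\{\mathbb E[\varphi X_0]:\ 0\le\varphi\le1,\ \mathbb E\varphi\le r\},\qquad 0\le r\le1. \tag{3}$$
The supremum is over random variables $\varphi$. The function $u$ is concave and nondecreasing, with $u(0)=0$. Its shape is governed by
$$m=\lim_{n\to\infty}\max_{|o|=n}\Pi(o)^{1/n},\qquad \Lambda(s)=\lim_{n\to\infty}\frac1n\log\mathbb E\,\Pi_{0,n}^s\quad(s>0).$$

**Lemma 4.** (i) We have $a_{n+j}\le\|A^j\|^2a_n$. If $\alpha\ge1$, then $a_n\asymp(n+1)^d\alpha^n$.

(ii) Both limits exist. If $\alpha m>1$, there is exactly one $\kappa>1$ with
$$\kappa\log\alpha+\Lambda(\kappa)=0. \tag{4}$$

**Proof.** See Appendix A.

**Theorem 5.** For $0<r\le1$,
$$u(r)\asymp\begin{cases}r,&\alpha m<1,\\ r\log^{d+1}(e/r),&\alpha m=1,\\ r^{1-1/\kappa}\log^d(e/r),&\alpha m>1.\end{cases} \tag{5}$$

The lower bound comes from explicit sets of words, which also serve as the jammer's triggers. Put $R(o)=\alpha^{|o|}\Pi(o)$.

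**Lemma 6.** There is $c_0\in(0,1]$ with the following property. For each $r\in(0,1]$ there is a prefix-free set $\mathcal T_r$ of words of length at most $C\log(e/r)$ such that:

(a) $\mu(\mathcal T_r):=\sum_{o\in\mathcal T_r}\mu(o)\ge c_0r$;

(b) $\sum_{n=0}^{|o|}a_n\Pi(o_1,\dots,o_n)\ge c_0u(r)/r$ for every $o\in\mathcal T_r$;

(c) $R(o')\ge c_0$ for every nonempty prefix $o'$ of a word in $\mathcal T_r$, including the word itself.

**Proof of Theorem 5 and Lemma 6.** See Appendix B.

### 3.2 Separation Results

A *consumption plan* chooses real numbers $r^{(i)}_k\in[0,1]$ as functions of $E_0,\dots,E_k$, subject to (2) with $r$ in place of $p$. Its utility and the optimal long-run utility are
$$U_T(r)=\sum_{k<T}\sum_{i=1}^N\mathbb E\,u_i(r^{(i)}_k),\qquad U^*=\sup_r\liminf_{T\to\infty}\frac{U_T(r)}T .$$
This is the standard power control problem of a single harvesting node [15,16], with the concave utility
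$$\mathsf u(x)=\max\Big\{\sum_iu_i(r^{(i)}):\ r\in[0,1]^N,\ \sum_ir^{(i)}\le x\Big\}.$$

**Theorem 7.** There are $c,C>0$, depending only on the set of types, such that the following hold for all $N$, all $b_{\max}$ and all harvest processes independent of the links.

(i) For every policy $p$, the numbers $r^{(i)}_k=\mathbb P(p^{(i)}_k>0\mid E_0,\dots,E_k)$ form a consumption plan, and $D_T(p)\le C\,U_T(r)$ for all $T$.

(ii) For every consumption plan $r$, Algorithm 1 is a feasible policy $p$, and $D_T(p)\ge c\,U_T(r)$ for all $T$.

In particular, $D^*\asymp U^*$.

**Proof.** See Appendices C and D.

**Algorithm 1 (Jamming from a consumption plan).** The constant $\theta\in(0,c_0]$ is fixed in Appendix D.

1. Draw $\chi$ uniformly from $\{0,1\}$. Call the intervals $[2n+\chi,\,2n+\chi+1)$, $n\ge0$, *tokens*.
2. Process the pairs $(k,i)$ in lexicographic order. Give them consecutive half-open intervals of lengths $r^{(i)}_k$, starting at $0$. Each interval meets at most one token. Let $\tilde r^{(i)}_k$ be the length of that intersection.
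3. If $\tilde r^{(i)}_k>0$, toss a coin with success probability $\theta\tilde r^{(i)}_k/\mu(\mathcal T)$, where $\mathcal T$ is the trigger set of link $i$ at level $r^{(i)}_k$.
4. Jam link $i$ with unit power if the coin succeeds, the token is unused, and the latest symbols of link $i$ spell a word of $\mathcal T$ in slots where that link was not jammed. In that case mark the token as used.

The consumption problem has an explicit order when the harvest has no predictable droughts. Put $\hat E_k=\min\{\lfloor E_k\rfloor,b_{\max}\}$.

**Corollary 8.** Suppose that $\mathbb E\hat E_k=\eta>0$ and $\mathbb E[\hat E_k\mid E_0,\dots,E_{k-1}]\ge\beta\eta$ for all $k$, with $\beta\in(0,1]$. Then
$$c\,\beta\,\mathsf u(\eta)\le D^*\le C\,\mathsf u(\eta).$$
In particular, for identical links and an i.i.d. harvest with $\eta\le N$,
$$D^*\asymp\begin{cases}\eta,&\alpha m<1,\\ \eta\log^{d+1}(eN/\eta),&\alpha m=1,\\ \eta^{1-1/\kappa}N^{1/\kappa}\log^d(eN/\eta),&\alpha m>1.\end{cases} \tag{6}$$

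**Proof.** See Appendix E.

**Remark 9.** The battery enters (6) only through $\eta$. If energy arrives in i.i.d. unit packets, a unit battery is within a constant factor of any larger one. The exponents depend on the loss function only through $q(\cdot,0)$, so the jammer's power range affects only the constants. When $\alpha m\ge1$, a fixed harvester causes unbounded total damage as the network grows.

## 4 Perfect Eavesdropping

Suppose that $O_k$ determines $\gamma_k$, as in [1]. Put $\rho_0=\rho\big(\operatorname{diag}(q(\cdot,0))\,\mathbf t\big)$.

**Corollary 10.** If $\rho_0>0$, the three cases of (5) and (6) are $\rho(A)<1$, $\rho(A)=1$ and $\rho(A)>1$. In the last case,
$$\frac1\kappa=\frac{2\log\rho(A)}{\log(1/\rho_0)} .$$

**Proof.** Here $\Pi_{0,n}=\mathbf 1\{\tau^\circ_{-1}\ge n\}$. Hence $m=1$ and $\Lambda(s)=\log\rho_0$ for every $s$. ∎

Once the acknowledgments are overheard, knowledge of the channel gains is therefore worth at most a constant factor.

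**Remark 11.** The results also quantify the gap to the baselines simulated in [1]. Take identical links with $\rho_0>0$, $\rho(A)>1$ and $d=0$, a unit battery, and Bernoulli($\eta$) harvests. The optimal damage has order $\eta^{1-1/\kappa}N^{1/\kappa}$.

The greedy rule spends each unit at once, so its plan in Theorem 7(i) satisfies $\sum_ir_k^{(i)}\le E_{k-1}$ for $k\ge1$. Its damage is at most $C\eta N^{1/\kappa}$. A rule that ignores the links causes at most $C\eta$, by (6) for constant observations, where $m=\rho_0$. Both losses can be arbitrarily large.

In this setting the positivity of $\mathbf t$ can be removed, which admits birth–death fading models.

**Proposition 12.** Suppose that $O_k$ determines $\gamma_k$ and that $0<q(z,0)<q(z,1)$ for all $z$. Then Theorems 5 and 7 and Corollaries 8 and 10 remain true when $\mathbf t$ is only irreducible.

**Proof.** See Appendix F.

## 5 Imperfect Eavesdropping

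Now let the jammer observe $Z_k$ but hear each acknowledgment flipped independently with probability $\delta\in(0,1/2]$. The value $\delta=1/2$ models perfectly concealed acknowledgments. Write $q_z=q(z,0)$ and $\hat q=\max_zq_z$. The probability of hearing "lost" in state $z$ is $\nu_z=q_z(1-\delta)+(1-q_z)\delta$.

**Corollary 13.** Let $\alpha>1$ and $\hat q>0$, and put
$$\delta_c=\frac{(\alpha-1)\hat q}{(\alpha-1)\hat q+1-\hat q}.$$
The three cases of (5) and (6) are $\delta>\delta_c$, $\delta=\delta_c$ and $\delta<\delta_c$. In the last case, $\kappa$ is the root in $(1,\infty)$ of
$$\alpha^\kappa\rho\big(\operatorname{diag}(\phi_\kappa)\,\mathbf t\big)=1,\qquad \phi_s(z)=q_z^s\big[(1-\delta)^s\nu_z^{1-s}+\delta^s(1-\nu_z)^{1-s}\big]. \tag{7}$$

**Proof.** Given the channel path, the slots are independent. So $\Pi(o)$ is a product of one-slot posteriors. These equal $q_z(1-\delta)/\nu_z$ after hearing "lost" and $q_z\delta/(1-\nu_z)$ otherwise. This gives $e^{\Lambda(s)}=\rho(\operatorname{diag}(\phi_s)\mathbf t)$.

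The first posterior is at least the second and increases with $q_z$. Every word has positive probability, so
$$m=\frac{\hat q(1-\delta)}{\hat q(1-\delta)+(1-\hat q)\delta}.$$
Comparing $\alpha m$ with $1$ gives $\delta_c$. ∎

If $\alpha\hat q<1$, then $\delta_c<1/2$, and partial masking of the acknowledgments already makes the damage linear in the energy. If $\alpha\hat q>1$, even perfect concealment leaves a power law, because the jammer can wait for a long fade.

When the channel is hidden too, (4) still applies. Appendix A shows that words of length $n$ determine $\Lambda(s)$ to within $O(1/n)$.

## 6 Examples

The numbers in this section are evaluations of the formulas above, not simulations.

### 6.1 Quality of Eavesdropping

Take a scalar plant with $A=2$ and a static channel with $q(0)=0.1<q(1)\le q(p_{\max})<0.25$. Then $\delta_c=0.25$, and Corollaries 10 and 13 give the following exponents.

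| $\delta$ | 0 | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|---|
| $1/\kappa$ | 0.60 | 0.51 | 0.40 | 0.29 | 0.15 |

In the setting of (6), the damage per unit of energy has order $(N/\eta)^{1/\kappa}$. It has order $\log(eN/\eta)$ at $\delta=0.25$ and is bounded for larger $\delta$.

The power-network examples of [1] fall in the other two regimes. Their random-walk model $A=I$ has $\alpha m=1$ and $d=0$, and their damped model has $\alpha m<1$.

### 6.2 A Harvest with Long Droughts

Let one unit arrive in each of the first $\ell$ slots of a period of length $\Theta$, and none in the rest. For identical links with $\alpha m>1$ and $d=0$,
$$D^*\asymp N^{1/\kappa}\Big[\frac{\ell}{\Theta}+\Big(\frac{\min\{b_{\max},\ell\}}{\Theta}\Big)^{1-1/\kappa}\Big].$$

To see this, put $x=\min\{b_{\max},\ell\}/\Theta$. A plan spends on average at most $\ell$ per period, and at most $b_{\max}$ per drought. By Jensen's inequality, $U^*\le(\ell/\Theta)\mathsf u(1)+\mathsf u(x)$. Spending each unit at once attains the first term. Spending $x$ in every slot satisfies (2) and attains the second. Theorem 7 then gives the claim. Here storage matters, because it lets the jammer stay armed while it waits for a rare long outage.

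## 7 Conclusion

Under Assumptions 1 and 2, the harvest-and-jam problem separates up to constant factors. The plants, channels and eavesdropping determine a concave utility, and the harvester solves an ordinary consumption problem with that utility. The number $\alpha m$ decides whether waiting and choosing among targets yield a bounded, logarithmic or polynomial gain.

The leading constants are not determined here, and they may deteriorate near the boundary of Assumption 2 or near $\alpha m=1$. Finding them remains open, as does the case of correlated links.

## Appendix A. Coupling and Proof of Lemma 4

*Coupling.* For each link and slot, draw an independent uniform variable $\xi_k\in[0,1]$. Given the channel, draw independent symbols $O_k(0)$ and $O_k(1)$ from the observation laws for $(Z_k,0)$ and $(Z_k,1)$. Set
$$\gamma_k=\mathbf 1\{\xi_k\ge q(Z_k,p_k)\},\qquad O_k=O_k(\gamma_k).$$
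The unattacked system uses the same variables with $p_k=0$. Then $\tau_k\ge\tau^\circ_k$ always, and $(\gamma_k,O_k)=(\gamma_k^\circ,O^\circ_k)$ in every unjammed slot.

Put $\omega_k=(Z_k,\xi_k,O_k(0),O_k(1))$. Choose $K\ge1$ with $K^{-1}\le\mathbf t(z,z')/\pi(z')\le K$ for all types. Let $F\ge0$ depend on $(\omega_j)_{j\ge k}$. Let $G\ge0$ depend on $(\omega_j)_{j<k}$ and on variables independent of the link. Conditioning on the past gives
$$K^{-1}\,\mathbb EF\,\mathbb EG\le\mathbb E[FG]\le K\,\mathbb EF\,\mathbb EG. \tag{A.1}$$

*Part (i).* The first inequality follows from (1). For $\alpha\ge1$ it gives $a_n\le C(n+1)^d\alpha^n$.

For the converse, let $v^*A=\lambda v^*$ with $v\neq0$ and $|\lambda|\ge1$. Stabilizability gives
$$v^*\Delta v=(|\lambda|^2-1)v^*\bar Pv+v^*Wv>0 .$$
So $(A,\Delta^{1/2})$ is stabilizable. The range of $\Xi=\sum_{j<\dim A}A^j\Delta(A^T)^j$ therefore contains the generalized eigenspace $\mathcal V$ of the eigenvalues with $|\lambda|\ge1$. Hence
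$$Ca_n\ge\sum_{j<\dim A}a_{n+j}=\operatorname{Tr}\big(A^n\Xi(A^T)^n\big)\ge c\,\|A^n|_{\mathcal V}\|^2\ge c(n+1)^d\alpha^n .$$

*Part (ii).* Apply (A.1) to the probabilities $\mu$ and $\mu\Pi$ of a concatenated word $oo'$. This gives
$$K^{-1}\le\frac{\mu(oo')}{\mu(o)\mu(o')}\le K,\qquad K^{-2}\Pi(o)\Pi(o')\le\Pi(oo')\le K^2\Pi(o)\Pi(o'). \tag{A.2}$$
In particular, $\mu(o)\ge\varepsilon^{|o|}$ for some $\varepsilon\in(0,1)$.

If $q(\cdot,0)\equiv0$, then $m=0$ and $\Lambda=-\infty$. Otherwise, Fekete's lemma applied in both directions shows that the limits exist and that
$$K^{-2}m^n\le\max_{|o|=n}\Pi(o)\le K^2m^n,\qquad \big|\log\mathbb E\Pi_{0,n}^s-n\Lambda(s)\big|\le(2s+1)\log K. \tag{A.3}$$

Write $R_n=\alpha^n\Pi_{0,n}$. By Assumption 2, there is $\zeta\in(0,1)$ with
$$\mathbb ER_n=\alpha^n\,\mathbb P(\tau^\circ_{-1}\ge n)\le C\zeta^n. \tag{A.4}$$

Suppose that $\alpha m>1$. The function $\psi(s)=s\log\alpha+\Lambda(s)$ is finite and convex. By (A.4), $\psi(1)<0$. Keeping only a maximizing word gives $\psi(s)\ge s\log(\alpha m)+\log\varepsilon$, which tends to infinity. So $\psi$ has exactly one root $\kappa>1$. It is negative on $[1,\kappa)$ and positive on $(\kappa,\infty)$. ∎

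## Appendix B. Proof of Theorem 5 and Lemma 6

Let $L=\log(e/r)$, and let $\bar u(r)$ be the right side of (5). We show that $u\le C\bar u$, and we construct $\mathcal T_r$ satisfying Lemma 6 with $\bar u$ in place of $u$.

This suffices. The bound $u\le C\bar u$ gives (b) as stated, after decreasing $c_0$. For the lower bound in (5), take $\varphi$ in (3) equal to $\min\{1,r/\mu(\mathcal T_r)\}$ when the latest symbols spell a word of $\mathcal T_r$, and zero otherwise. Then (a) and (b) give $u\ge c\bar u$.

### B.1 The case $\alpha m<1$

By Lemma 4(i) and (A.3),
$$a_0\le X_0\le C\sum_n\|A^n\|^2m^n<\infty .$$
So $u(r)\le Cr$. Let $\mathcal T_r$ consist of the empty word.

### B.2 A reduction for $\alpha m\ge1$

Since $m\le1$, we now have $\alpha\ge1$, and thus $X_0\le C\sum_n(n+1)^dR_n$. Put $M_n=\sum_{j\ge n}R_j$. By (A.4), the terms with $n>CL$ have total mean at most $r$ when $C$ is large. Hence every $\varphi$ allowed in (3) satisfies
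$$\mathbb E[\varphi X_0]\le CL^d\,\mathbb E[\varphi M_0]+Cr. \tag{B.1}$$

Let $\mathcal H_n$ be generated by $O^\circ_{-1},\dots,O^\circ_{-n}$. For each fixed $s>0$, (A.1) and (A.2) give
$$\mathbb E[R_{n+j}^s\mid\mathcal H_n]\asymp R_n^s\,\mathbb ER_j^s,\qquad \mathbb E[M_n^s\mid\mathcal H_n]\le CR_n^s\,\mathbb EM_0^s,\qquad R_{n+1}\le K^2\alpha R_n. \tag{B.2}$$

### B.3 The case $\alpha m=1$

By (A.3), $R_n\le K^2$. So $\mathbb E[M_n\mid\mathcal H_n]\le C_1$ for a constant $C_1$. Summing over the largest index first, repeatedly, gives the Khas'minskii-type bound
$$\mathbb EM_0^j\le j!\sum_{n_1\le\dots\le n_j}\mathbb E[R_{n_1}\cdots R_{n_j}]\le j!\,C_1^j .$$
Hölder's inequality with $j=\lceil L\rceil$ yields $\mathbb E[\varphi M_0]\le r^{1-1/j}C_1j\le CrL$. With (B.1), this proves $u\le C\bar u$.

Let $\mathcal T_r$ consist of one word $o$ that maximizes $R$ among the words of length $n=\lfloor\log r/\log\varepsilon\rfloor$. Then $\mu(o)\ge r$. If $o=o'o''$, then (A.2) and (A.3) give
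$$K^{-2}\le R(o)\le K^2R(o')R(o'')\le K^4R(o').$$
This proves (c). It also bounds the sum in (b) below by $c\sum_{j\le n}(j+1)^d\ge cL^{d+1}$.

### B.4 The case $\alpha m>1$

*Hitting probabilities.* For $x>1$, let $\sigma=\min\{n:R_n\ge x\}$. When $\sigma$ is finite, $x\le R_\sigma\le K^2\alpha x$. By (A.3), $\mathbb ER_n^\kappa\asymp1$. Conditioning at $\sigma$ and using (B.2),
$$\mathbb E[R_n^\kappa;\sigma\le n]\asymp x^\kappa\,\mathbb P(\sigma\le n).$$
On the other hand, $\mathbb E[R_n^\kappa;\sigma>n]\le x^{\kappa-1}\mathbb ER_n\to0$. Therefore, uniformly in $x>1$,
$$\mathbb P(\sigma<\infty)\asymp x^{-\kappa}. \tag{B.3}$$

*Upper bound.* Take $x=(e/r)^{1/\kappa}$. Split $M_0=M'+M_\sigma$, where $M'=\sum_{n<\sigma}R_n$ and $M_\infty=0$. By (B.2) and (B.3),
$$\mathbb EM_\sigma\le Cx^{1-\kappa}\le Crx .$$

Put $s=\kappa+1/2$. Minkowski's inequality with exponent $\max\{1,s-1\}<\kappa$ shows that $\mathbb EM_0^{s-1}<\infty$. Telescoping the $s$-th powers of the tail sums of $M'$ gives
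$$(M')^s\le s\sum_{n<\sigma}R_nM_n^{s-1}.$$
By (B.2), it follows that $\mathbb E(M')^s\le C\Sigma$, where
$$\Sigma=\sum_n\mathbb E[R_n^s;n<\sigma]\le x^{s-1}\mathbb EM_0<\infty .$$

Since $\psi(s)>0$, there is a fixed $j$ such that $\mathbb E[R^s_{n+j}\mid\mathcal H_n]\ge2R_n^s$ for all $n$. Hence
$$2\Sigma\le\mathbb E\sum_{n<\sigma}R^s_{n+j}\le\Sigma+\mathbb E\Big[\sum_{n=\sigma}^{\sigma+j-1}R_n^s;\ \sigma<\infty\Big]\le\Sigma+Cx^{s-\kappa}.$$
Thus $\Sigma\le Cx^{s-\kappa}$, and Hölder's inequality gives
$$\mathbb E[\varphi M']\le r^{1-1/s}(Cx^{s-\kappa})^{1/s}\le Crx .$$
With (B.1), this proves $u\le C\bar u$.

*Triggers.* Let $\mathcal T_r$ consist of the words of length at most $C_2L$ at whose end $R$ first reaches $x$, without having fallen below $c_1<K^{-2}$ earlier. This set is prefix-free and satisfies (c).

Suppose that $R$ falls below $c_1$ and later reaches $x$. By (A.2), the process restarted at the first fall must reach $x/(K^2c_1)$. By (A.1) and (B.3), this has probability at most $Cc_1^\kappa x^{-\kappa}$. Moreover,
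$$\mathbb P(C_2L<\sigma<\infty)\le\sum_{n>C_2L}\mathbb ER_n\le C\zeta^{C_2L}.$$
Since $x^{-\kappa}=e^{-L}$ and $L\ge1$, we can fix $c_1$ small and $C_2$ large so that each probability is at most $\mathbb P(\sigma<\infty)/4$. This proves (a).

Finally, every $o\in\mathcal T_r$ has $(K^2\alpha)^{|o|}\ge x$, so $|o|\ge cL$. The last term of the sum in (b) is then at least $c|o|^dR(o)\ge cL^dx$. ∎

## Appendix C. Proof of Theorem 7(i)

Condition throughout on the whole harvest path. The policy is causal and the links are independent of the harvest, so the conditional probability of $p_k^{(i)}>0$ is $r_k^{(i)}$. Taking expectations in (2) and using $\mathbf 1\{p>0\}\le p$ shows that $r$ is a plan.

Fix a link and put $\Gamma_j=\sum_{l=0}^j\|A^l\|^2$. Lemma 4(i) gives
$$g(\ell+j)=\sum_{n<j}a_n+\sum_{n=0}^{\ell}a_{n+j}\le\Gamma_j\,g(\ell).$$
Define
$$I_{k,n}=\mathbf 1\{p_k>0,\ p_{k-1}=\dots=p_{k-n}=0\},\qquad F_{k,l}=\mathbf 1\{\xi_j<q(Z_j,p_{\max})\text{ for }k<j\le l\}.$$

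*Charging an outage to its first jam.* Suppose that $\tau_l\ne\tau_l^\circ$. The run of losses ending at $l$ then contains a jammed slot. Let $k$ be the first one and put $\ell=\tau_{k-1}$.

The $\ell$ slots before $k$ are unjammed losses. The success preceding them is also a success without attack. Hence $\tau^\circ_{k-1}=\ell$, $I_{k,n}=1$ for all $n\le\ell$, and $F_{k,l}=1$. The excess error at time $l$ is at most $g(\ell+l-k)$. On every path, therefore,
$$\operatorname{Tr}P_l-\operatorname{Tr}P^\circ_l\le\sum_{k=0}^l\Gamma_{l-k}F_{k,l}\sum_{n\ge0}a_nI_{k,n}\mathbf 1\{\tau^\circ_{k-1}\ge n\}. \tag{C.1}$$

*Replacing the age by its posterior.* Fix $k$ and $n$. Let $\mathcal G$ collect $(\omega_j)_{j<k-n}$, all variables $\omega$ of the other links, and the jammer's coins. From slot $k-n$ on, the symbols of this link equal the unattacked ones for as long as it stays unjammed. By induction over these slots,
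$$I_{k,n}=I\big(\mathcal G,(O^\circ_{k-1},\dots,O^\circ_{k-n}),S_k\big)$$
for a deterministic function $I$.

Apply the upper bound in (A.1) at the cuts before slots $k-n$, $k$ and $k+1$. Then apply the lower bound at the first two cuts. This gives
$$\begin{aligned}\mathbb E\big[I_{k,n}\mathbf 1\{\tau^\circ_{k-1}\ge n\}F_{k,l}\big]&\le K^3\,\mathbb EF_{k,l}\sum_{|o|=n}\sum_{s}\mathbb E[I(\mathcal G,o,s)]\,\mu(o)\Pi(o)\,\mathbb P(S_k=s)\\&\le K^5\,\mathbb EF_{k,l}\;\mathbb E[I_{k,n}\Pi_{k,n}].\end{aligned}$$

By Assumption 2, $\sum_{l\ge k}\Gamma_{l-k}\mathbb EF_{k,l}\le C$. Also $I_{k,n}\le\mathbf 1\{p_k>0\}$. Summing (C.1) over $l<T$ thus bounds the damage on this link by
$$C\sum_{k<T}\mathbb E\big[\mathbf 1\{p_k>0\}X_k\big]\le C\sum_{k<T}u(r_k).$$
Sum over the links and average over the harvest. ∎

## Appendix D. Proof of Theorem 7(ii)

By Lemma 6(a), every coin has success probability at most $\theta/c_0\le1$.

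*Feasibility.* Fix $j\le k$. The right side of (2) is an integer $B\ge1$. The jams in slots $j,\dots,k$ use distinct tokens, all of which meet one interval of length at most $B$. An interval that meets $n\ge2$ tokens has length greater than $2n-3$. In that case $B\ge2n-2\ge n$. So there are at most $B$ jams, and (2) holds.

*Requests.* Condition on the harvest and on $\chi$. Call $(k,i)$ a *request* if its coin succeeds and the latest *unattacked* symbols of link $i$ spell a word of its trigger set. Let $\ell_k^{(i)}$ be the length of that word. A request has probability $\theta\tilde r_k^{(i)}$, and every jam is a request.

Call a request *clean* if no earlier pair with the same token is a request, and no $(j,i)$ with $k-\ell^{(i)}_k\le j<k$ is a request. Every clean request is a jam. Let $Q^{(i)}_k$ be the event that $(k,i)$ is a clean request. It depends only on coins and on unattacked symbols before slot $k$.

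*Gain from a clean request.* Fix the link. Put $x_k=u(r_k)/r_k$, with $x_k=0$ if $r_k=0$. Suppose that $Q_k$ occurs and $q(Z_k,0)\le\xi_k<q(Z_k,1)$. Then $\tau_k^\circ=0$ and $\tau_k\ge\tau^\circ_{k-1}+1$. The excess error is never negative, so Assumption 1 and (A.1) give
$$\mathbb E[\operatorname{Tr}P_k-\operatorname{Tr}P_k^\circ]\ge c\,\mathbb E[\mathbf 1_{Q_k}\,g(\tau^\circ_{k-1})].$$

Sum over the last $n$ symbols and apply (A.1) twice at the cut before slot $k-n$. This gives
$$\mathbb P(Q_k,\ \tau^\circ_{k-1}\ge n)\ge K^{-2}\,\mathbb E[\mathbf 1_{Q_k}\Pi_{k,n}].$$
Together with Lemma 6(b), we obtain
$$\mathbb E[\operatorname{Tr}P_k-\operatorname{Tr}P_k^\circ]\ge c\,\mathbb E[\mathbf 1_{Q_k}X_k]\ge c\,x_k\,\mathbb P(Q_k). \tag{D.1}$$

*Requests that are not clean.* For $j<k$, let $B_{j,k}$ be the event that $(j,i)$ and $(k,i)$ are both requests and $\ell_k\ge k-j$.

Suppose that $(k,i)$ is a request, is not clean, and no $B_{j,k}$ occurs. Then an earlier pair $(j,i')$ with the same token is a request, and either $i'\ne i$ or $\ell_k<k-j$. For a given pair this has probability at most $K\theta^2\tilde r_k\tilde r_j^{(i')}$. This follows from independence in the first case, and from (A.1) at the cut before slot $j$ in the second. The lengths $\tilde r$ within one token sum to at most $1$, so
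$$\mathbb P(Q_k)\ge\theta(1-K\theta)\tilde r_k-\sum_{j<k}\mathbb P(B_{j,k}). \tag{D.2}$$

We bound $\mathbb P(B_{j,k})$ in two ways. First, the event needs a request at $k$ and a successful coin at $j$. Hence $\mathbb P(B_{j,k})\le\theta^2r_k/c_0$.

Second, it needs a request at $j$ and a successful coin at $k$. By Lemma 6(c), it also needs $R(O^\circ_{k-1},\dots,O^\circ_j)\ge c_0$. By (A.1), (A.4) and Markov's inequality, $\mathbb P(B_{j,k})\le C\theta^2\zeta^{k-j}r_j$.

Concavity gives $x_ky\le u(y)$ for $0\le y\le r_k$. Combining the two bounds,
$$x_k\,\mathbb P(B_{j,k})\le C\theta^2x_k\min\{r_k,\zeta^{k-j}r_j\}\le C\theta^2u(\zeta^{k-j}r_j).$$

For $\lambda\in(0,1]$ we have $\log(e/(\lambda r))\le\log(e/\lambda)\log(e/r)$. Theorem 5 therefore implies $u(\lambda r)\le C\lambda^cu(r)$, and so
$$\sum_{k>j}x_k\,\mathbb P(B_{j,k})\le C\theta^2u(r_j). \tag{D.3}$$

*Conclusion.* The mean of $\tilde r_k$ over $\chi$ is $r_k/2$. After averaging over $\chi$, (D.2) and (D.3) give
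$$\sum_{k<T}x_k\,\mathbb P(Q_k)\ge\Big(\frac{\theta(1-K\theta)}2-C\theta^2\Big)\sum_{k<T}u(r_k).$$
The constant $C$ does not depend on $\theta$. Fix $\theta$ so small that the factor in parentheses is at least $\theta/4$ for every type. Apply (D.1), sum over the links and average over the harvest. ∎

## Appendix E. Proof of Corollary 8

The battery gains at most $\hat E_k$ in slot $k$. So a plan spends at most $b_{\max}+T\eta$ in expectation during $T$ slots. Jensen's inequality gives $U^*\le\mathsf u(\eta)$.

For the converse, put $\lambda=\beta\eta/b_{\max}\le1$. In each slot, withdraw the fraction $\lambda$ of the plan's battery level $b_k$ and allocate it optimally, discarding any surplus. Then
$$b_{k+1}\ge(1-\lambda)b_k+\frac{\hat E_k}{b_{\max}}\big(b_{\max}-(1-\lambda)b_k\big),$$
because the right side exceeds neither $b_{\max}$ nor $(1-\lambda)b_k+\hat E_k$.

Hence $z_k=\mathbb Eb_k/b_{\max}$ satisfies $z_{k+1}\ge\lambda+(1-\lambda)^2z_k$. Since $z_0=1$, induction gives $z_k\ge1/2$. By concavity,
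$$\mathbb E\,\mathsf u(\lambda b_k)\ge z_k\,\mathsf u(\beta\eta)\ge\tfrac12\beta\,\mathsf u(\eta).$$
Theorem 7 gives the first claim. For (6), take $\beta=1$, note that $\mathsf u(\eta)=Nu(\eta/N)$, and apply Theorem 5. ∎

## Appendix F. Proof of Proposition 12

The upper bound in (A.1) holds with $K=1/\min_z\pi(z)$. Now $\Pi_{k,n}=\mathbf 1\{\tau^\circ_{k-1}\ge n\}$, and the Perron–Frobenius theorem gives $\mathbb P(\tau^\circ_{k-1}\ge n)\asymp\rho_0^n$. The case $\alpha<1$ is as in B.1.

For $\alpha\ge1$, let $n=\lfloor\log r/\log\rho_0\rfloor$. By Lemma 4(i) and Assumption 2,
$$u(r)\le rg(n)+C\sum_{j>n}a_j\rho_0^j\le Crg(n),\qquad rg(n)\asymp\bar u(r).$$
Let $\mathcal T_r$ consist of all words of length $n$ and positive probability that report $n$ losses. This set satisfies Lemma 6, and Theorem 5 follows as in Appendix B.

Appendices C and D use the lower bound in (A.1) for two purposes only. The first is to compare $\mathbf 1\{\tau^\circ_{k-1}\ge n\}$ with $\Pi_{k,n}$, and these are now equal. The second is to bound the conditional probability that a unit jam destroys a packet that would have arrived. This probability is now at least $\min_z[q(z,1)-q(z,0)]>0$. The remaining steps are unchanged. ∎
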